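# On asymptotically exact majorizing sequences for the secant method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the errors of the secant method, with the integral divided difference, are asymptotically equal to those of the scalar majorizing recurrence of Argyros and Hilout for some choice of its constants. At a simple zero this amounts to the existence of an asymptotic error constant for the order $\varphi=(1+\sqrt5)/2$. At a nondegenerate minimizer of a smooth functional on a Hilbert space, every convergent secant sequence either has such a constant in the energy norm or converges R-quadratically. If the functional is analytic on $\mathbb R^N$ and its third derivative at the minimizer is generic, almost every such sequence has a constant in every norm, determined by a saddle point of the cubic Taylor polynomial. For an open class of analytic planar systems, almost no sequence has a constant in any norm. We also characterize the simple zeros of analytic systems at which the order is exactly $\varphi$ for almost all nearby starting pairs.

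*Keywords:* secant method; majorizing sequence; asymptotic error constant; Hilbert space; higher-order power method; Anosov diffeomorphism

*MSC 2020:* 65H10, 65J15, 49M15, 15A69, 37D20

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\mathcal D\subseteq\mathcal X$ is open and convex, and $F\colon\mathcal D\to\mathcal Y$ is continuously differentiable. A solution $x^\star$ of

$$F(x)=0\tag{1.1}$$

is approximated, from starting points $x_{-1},x_0$, by the secant method

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n),\qquad \delta F(x,y)=\int_0^1F'(x+t(y-x))\,\mathrm dt.\tag{1.2}$$

Only this divided difference is considered. We write $e_n=x_n-x^\star$ and $\varphi=(1+\sqrt5)/2$, and $a_n\sim b_n$ means $a_n/b_n\to1$. The set of starting pairs for which (1.2) is well defined and converges to $x^\star$ is denoted by $\mathcal A$.

Semilocal theorems bound $\|e_n\|$ by $t^\star-t_n$, where a scalar sequence $\{t_n\}$ increases to $t^\star$. Argyros and Hilout [1] use

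$$t_{n+2}=t_{n+1}+\frac{K(t_{n+1}-t_{n-1})(t_{n+1}-t_n)}{1-K_0(t_{n+1}-t_0+t_n)},\qquad n\geqslant1,\tag{1.3}$$

with a Lipschitz constant $K$ and a center-Lipschitz constant $K_0$. Their bounds are tighter than the classical ones, which have $K_0=K$ (see [14]). How far can such tightening go for a given equation? If the constants and initial values in (1.3) may be chosen freely, can one achieve

$$\|e_n\|\sim t^\star-t_n\,?\tag{1.4}$$

For superlinearly convergent sequences, Lemma 2.1 shows that this is possible exactly when the *asymptotic error constant*

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|^{\varphi}}\in(0,\infty)\tag{1.5}$$

exists.

On the real line, (1.5) holds for nonterminating sequences when $F'(x^\star)F''(x^\star)\ne0$; see Ostrowski [12], Raydan [16] and the recent treatment [18]. In higher dimensions,

$$e_{n+1}\approx B(e_{n-1},e_n),\qquad B=\tfrac12F'(x^\star)^{-1}F''(x^\star).$$

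The size of the next error now depends on the directions of the last two, and $B(u,v)$ may vanish for nonzero $u,v$. The standard theory gives R-order at least $\varphi$ [11], [14], while criteria for an exact order require further information about the errors [13]. We know of no earlier theorem that decides (1.5) for a general class of systems.

We use the following conditions.

- $(\mathcal H_1)$ $F(x^\star)=0$, $F'(x^\star)$ has a bounded inverse, and $F''$ exists and is Lipschitz continuous near $x^\star$.
- $(\mathcal H_2)$ $\mathcal X$ is a real Hilbert space, $\mathcal Y=\mathcal X^*$, $F=f'$, and $f''(x^\star)$ is coercive.
- $(\mathcal H_3)$ $\mathcal X=\mathcal Y=\mathbb R^N$ and $F$ is real analytic on $\mathcal D$.

Condition $(\mathcal H_1)$ is always assumed. Under $(\mathcal H_2)$, $\|\cdot\|$ denotes the *energy norm*, given by $\langle u,v\rangle=f''(x^\star)(u,v)$. We prove four results.

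1. Under $(\mathcal H_2)$, every sequence converging to $x^\star$ either satisfies (1.4) and (1.5) in the energy norm or converges R-quadratically (Theorem 2.10).
2. Under $(\mathcal H_3)$, the order is exactly $\varphi$ for almost all nearby starting pairs if and only if one explicit iterated product of $B$ is not identically zero (Theorem 2.11).
3. Under $(\mathcal H_2)$, $(\mathcal H_3)$ and an explicit genericity condition on $B$, almost every sequence converging to $x^\star$ approaches it along a single line, and (1.5) holds in every norm (Theorem 2.12).
4. Under $(\mathcal H_3)$ with $N=2$, for an open set of maps $B$, (1.5) fails in every norm for almost every pair in $\mathcal A$ (Theorem 2.13).

The main observation is that under $(\mathcal H_2)$ the normalized errors perform, up to summable perturbations, the higher-order power method [4] for the tensor $f'''(x^\star)$. The monotonicity of that method is well known, and Uschmajew [19] proved its convergence by the Łojasiewicz inequality. Lemmas 2.3 and 2.4 adapt these arguments. Lemma 2.5(b) is a local counterpart of Friedland's analysis of nonsymmetric best rank-one approximations [5]. Unstable limits are discarded by the usual center-stable argument, as in [6].

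The plurisubharmonic limit in Theorem 2.11 is modelled on the Green functions of complex dynamics [17]; see [2] for the scalar secant method as a complex dynamical system. The torus maps in Theorem 2.13 are relatives of the Blaschke products of [15].

Section 2 contains the lemmas and the four theorems. Section 3 treats a boundary value problem from [1] and shows the role of the hypotheses.

## 2. Asymptotic convergence analysis

We begin with the scalar sequences.

**Lemma 2.1.** *Let $\varepsilon_n>0$ and $\varepsilon_{n+1}/\varepsilon_n\to0$. The following are equivalent:*

(a) *$\varepsilon_{n+1}/(\varepsilon_n\varepsilon_{n-1})$ has a limit $\lambda\in(0,\infty)$;*

(b) *$\varepsilon_{n+1}/\varepsilon_n^\varphi$ has a limit $c\in(0,\infty)$;*

(c) *$\varepsilon_n\sim\lambda^{-1}q^{\varphi^n}$ for some $\lambda>0$ and $q\in(0,1)$;*

(d) *$\varepsilon_n\sim t^\star-t_n$ for a strictly increasing convergent solution of (1.3) with some $K,K_0>0$.*

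*In that case $c=\lambda^{1/\varphi}$.*

*Proof.* Put $c_n=\log(\varepsilon_{n+1}/\varepsilon_n^\varphi)$. Statement (a) says that $c_n+c_{n-1}/\varphi\to\log\lambda$. Since $1/\varphi<1$, it gives $c_n\to\varphi^{-1}\log\lambda$, which is (b).

Assume (b), and put $\lambda=c^\varphi$ and $y_n=\log(\lambda\varepsilon_n)$. Then $y_{n+1}-\varphi y_n\to0$. Hence $\varphi^{-n}y_n$ has a finite limit $\log q$, and

$$\varphi^n\log q-y_n=\sum_{k\geqslant n}\varphi^{n-k-1}(y_{k+1}-\varphi y_k)\to0.$$

As $\varepsilon_n\to0$, we have $q<1$. This proves (c), which plainly implies (a).

Assume (c), and put $\tau_n=\lambda^{-1}q^{\varphi^n}/(1-q^{\varphi^n})$ for $n\geqslant-1$. Then

$$\tau_{n+1}=\frac{\lambda\tau_n\tau_{n-1}}{1+\lambda(\tau_n+\tau_{n-1})},$$

which is the secant iteration for $p(\tau)=\tau+\lambda\tau^2$. Therefore $p(\tau_{n+1})=\lambda(\tau_{n+1}-\tau_n)(\tau_{n+1}-\tau_{n-1})$. It follows that $t_n=\tau_{-1}-\tau_n$ satisfies (1.3), even for $n=0$, with $K=K_0=\lambda/(1+\lambda(\tau_{-1}+\tau_0))$. This proves (d).

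Finally, (d) gives $t_{n+1}-t_n\sim\varepsilon_n$. Let $D\geqslant0$ be the limit of the denominators in (1.3). Then

$$D+K_0(2t^\star-t_n-t_{n+1})\sim K\varepsilon_n\varepsilon_{n-1}/\varepsilon_{n+1}.$$

If $D=0$, then $K\varepsilon_{n-1}/\varepsilon_{n+1}\to K_0$, which is impossible. So (a) holds with $\lambda=K/D$. □

The errors $e_n$ are the secant iterates for $G(h)=F'(x^\star)^{-1}F(x^\star+h)$. Choose $b,M,R>0$ such that $4bR\leqslant1$ and

$$\|G''(h)\|\leqslant2b,\qquad\|G''(h)-G''(0)\|\leqslant2M\|h\|\qquad\text{for }\|h\|\leqslant R.$$

Set $L=4b^2+M$ and, whenever the denominators are nonzero,

$$r_n=\max\{\|e_{n-1}\|,\|e_n\|\},\qquad u_n=\frac{e_n}{\|e_n\|},\qquad\lambda_n=\frac{\|e_{n+1}\|}{\|e_n\|\|e_{n-1}\|}.$$

**Lemma 2.2.** *If $r_k\leqslant R$, then all later iterates are well defined and, for $n\geqslant k$,*

$$\|e_{n+1}\|\leqslant2b\|e_{n-1}\|\|e_n\|\leqslant\tfrac12\min\{\|e_{n-1}\|,\|e_n\|\},\tag{2.1}$$

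$$\|e_{n+1}-B(e_{n-1},e_n)\|\leqslant Lr_n\|e_{n-1}\|\|e_n\|.\tag{2.2}$$

*Proof.* For $\|u\|,\|v\|\leqslant r\leqslant R$ consider the bilinear map

$$J[u,v]=\int_0^1\!\!\int_0^1(1-t)\,G''(tv+s(1-t)u)\,\mathrm ds\,\mathrm dt.$$

It satisfies $\delta G(u,v)v-G(v)=J[u,v](u,v)$, $\|J\|\leqslant b$ and $\|J-B\|\leqslant Mr$. Since $\|\delta G-I\|\leqslant2br\leqslant1/2$, we have $\|\delta G^{-1}\|\leqslant2$ and $\|\delta G^{-1}-I\|\leqslant4br$. Thus

$$e_{n+1}=\mathcal B[e_{n-1},e_n](e_{n-1},e_n),\qquad\mathcal B[u,v]=\delta G(u,v)^{-1}J[u,v],\tag{2.3}$$

with $\|\mathcal B\|\leqslant2b$ and $\|\mathcal B-B\|\leqslant Lr$. Induction gives the claims. □

Under $(\mathcal H_2)$ the form

$$T(u,v,w)=\langle B(u,v),w\rangle=\tfrac12f'''(x^\star)(u,v,w)$$

is symmetric in all three arguments. This yields a lower counterpart of (2.1).

**Lemma 2.3.** *Assume $(\mathcal H_2)$, $r_k\leqslant R$ and $e_{k-1},e_k\ne0$. Then*

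$$\|e_{n+1}\|\geqslant(\lambda_k-5Lr_k)\|e_n\|\|e_{n-1}\|\qquad\text{for all }n\geqslant k.\tag{2.4}$$

*If no $e_n$ vanishes, then $\lambda=\lim\lambda_n$ exists in $[0,2b]$.*

*Proof.* Suppose that $e_{n-1},e_n,e_{n+1}\ne0$, and put $T_n=T(u_{n-1},u_n,u_{n+1})$. By (2.2),

$$\|\lambda_nu_{n+1}-B(u_{n-1},u_n)\|\leqslant Lr_n,\qquad\text{so}\qquad|\lambda_n-T_n|\leqslant Lr_n.\tag{2.5}$$

By symmetry, $T_n=\langle B(u_n,u_{n+1}),u_{n-1}\rangle\leqslant\|B(u_n,u_{n+1})\|$. Hence

$$\lambda_{n+1}\geqslant T_n-Lr_{n+1}\geqslant\lambda_n-L(r_n+r_{n+1}).\tag{2.6}$$

By (2.1), $r_{k+j}\leqslant2^{1-j}r_k$, so $\sum_{n\geqslant k}(r_n+r_{n+1})\leqslant5r_k$. If $\lambda_k>5Lr_k$, induction with (2.6) shows that no later error vanishes and that (2.4) holds. Otherwise (2.4) is trivial.

Finally, $\lambda_n-L\sum_{j\geqslant n}(r_j+r_{j+1})$ is nondecreasing and at most $2b$. Therefore $\lambda_n$ converges. □

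**Lemma 2.4.** *In Lemma 2.3, suppose that $\dim\mathcal X<\infty$ and $\lambda>0$. Then the limits $a_j=\lim_k u_{3k+j}$, $j=1,2,3$, exist, and*

$$B(a_1,a_2)=\lambda a_3,\qquad B(a_2,a_3)=\lambda a_1,\qquad B(a_3,a_1)=\lambda a_2.\tag{2.7}$$

*Proof.* Take $n$ large and put $d_n=\|u_{n+2}-u_{n-1}\|$. Taking the inner product with $u_{n-1}$ in (2.5) at index $n+1$ gives $\lambda_{n+1}(1-d_n^2/2)=T_n+O(r_n)$. Thus

$$\tfrac12\lambda_{n+1}d_n^2=T_{n+1}-T_n+O(r_n).$$

Set $\sigma_n=(d_n^2+r_n)^{1/2}$ and $Q_n=\sum_{j\geqslant n}\sigma_j^2$. Summation gives

$$0<Q_n\leqslant C(|\lambda-T_n|+r_n).$$

Regard $T$ as a function on the product of three unit spheres. We have

$$B(u_{n-1},u_{n+1})=B(u_{n+1},u_{n+2})+O(d_n)=\lambda_{n+2}u_{n+3}+O(d_n+r_n).$$

Together with (2.5) at indices $n$ and $n+1$, this shows that the gradient of $T$ at $(u_{n-1},u_n,u_{n+1})$ is $O(d_n+d_{n+1}+r_n)$.

The Łojasiewicz gradient inequality [9] and compactness provide $\theta\in[1/2,1)$ such that $|T-\lambda|^\theta\leqslant C\|\nabla T\|$ wherever $|T-\lambda|$ is small. Since $r_n^\theta\leqslant\sigma_n$, we obtain $Q_n^\theta\leqslant C'(\sigma_n+\sigma_{n+1})$. By concavity,

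$$Q_n^{1-\theta}-Q_{n+2}^{1-\theta}\geqslant(1-\theta)Q_n^{-\theta}(\sigma_n^2+\sigma_{n+1}^2)\geqslant c(\sigma_n+\sigma_{n+1})$$

with $c>0$. Hence $\sum d_n<\infty$ and the three limits exist. Relations (2.7) follow from (2.5). □

For unit vectors with $B(u,v)\ne0$ define

$$\Psi(u,v)=\big(v,\;B(u,v)/\|B(u,v)\|\big).$$

**Lemma 2.5.** *Assume $(\mathcal H_2)$ and $\dim\mathcal X<\infty$. Let unit vectors $a_j$ satisfy (2.7) with $\lambda>0$. On $a_1^\perp\times a_2^\perp\times a_3^\perp$ set*

$$H(\xi)=2T(\xi_1,\xi_2,a_3)+2T(\xi_1,a_2,\xi_3)+2T(a_1,\xi_2,\xi_3)-\lambda\sum_j\|\xi_j\|^2.$$

(a) *If $H$ takes a positive value, then the derivative of $\Psi^3$ at its fixed point $(a_2,a_3)$ has spectral radius greater than one.*

(b) *If $H\leqslant0$ and the $a_j$ do not lie on one line through the origin, then there are orthonormal $p_1,p_2$ and a unit vector $p_3$ such that*

$$B(p_1,p_1)=-B(p_2,p_2)=\lambda p_3,\quad B(p_1,p_3)=\lambda p_1,\quad B(p_2,p_3)=-\lambda p_2.\tag{2.8}$$

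(c) *If $H\leqslant0$ and the $a_j$ lie on such a line, then $a_j=\pm a$ with $B(a,a)=\lambda a$, and the eigenvalues of $B(a,\cdot)$ on $a^\perp$ lie in $[-\lambda,\lambda/2]$.*

*Proof.* (a) Let $\Gamma$ be the linear map that maximizes $H$ successively in $\xi_1$, $\xi_2$ and $\xi_3$. Its first step replaces $\xi_1$ by the projection onto $a_1^\perp$ of

$$\lambda^{-1}\big(B(\xi_2,a_3)+B(a_2,\xi_3)\big).$$

This is the derivative of $B(u,v)/\|B(u,v)\|$ at $(a_2,a_3)$, and the other two steps are analogous. So $\Gamma\xi$ is independent of $\xi_1$, and its last two components are $D\Psi^3(\xi_2,\xi_3)$. In particular $\Gamma$ and $D\Psi^3$ have the same spectral radius.

Completing the square in each step gives

$$H(\Gamma\xi)=H(\xi)+\lambda\|\Gamma\xi-\xi\|^2.$$

Fixed vectors of $\Gamma$ are critical points of $H$, so they lie in its kernel. Consequently

$$H(\xi)\leqslant C\operatorname{dist}(\xi,\ker(\Gamma-I))^2\leqslant C'\|\Gamma\xi-\xi\|^2.$$

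If $H(\xi)>0$, then $H(\Gamma^k\xi)\geqslant(1+\lambda/C')^kH(\xi)$. Thus $\Gamma^k\xi$ grows exponentially.

(b) By symmetry we may assume $a_1\ne\pm a_2$. Write

$$a_1=p_1\cos t+p_2\sin t,\qquad a_2=p_1\cos t-p_2\sin t,$$

with orthonormal $p_1,p_2$ and $0<t<\pi/2$. Put $p_3=a_3$. The last two equations of (2.8) follow from (2.7).

Take $\xi_1=-p_1\sin t+p_2\cos t$, $\xi_2=-p_1\sin t-p_2\cos t$ and $\xi_3=0$. Then $B(\xi_1,a_3)=\lambda\xi_2$, so $H(\xi)=0$ and $\xi$ maximizes $H$. Differentiation in $\xi_3$ shows that

$$B(\xi_1,a_2)+B(a_1,\xi_2)=-\sin2t\,\big(B(p_1,p_1)+B(p_2,p_2)\big)$$

is a multiple of $p_3$. It is also orthogonal to $p_3$, because $T(p_1,p_1,p_3)=\lambda=-T(p_2,p_2,p_3)$. Hence it vanishes, and $\lambda p_3=B(a_1,a_2)=B(p_1,p_1)$.

(c) Write $a_j=\epsilon_ja$, choosing the sign of $a$ so that $\epsilon_1\epsilon_2\epsilon_3=1$. Then $B(a,a)=\lambda a$. Let $v\perp a$ be a unit eigenvector of $B(a,\cdot)$ with eigenvalue $\mu$. For $\xi_j=\epsilon_js_jv$ we get

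$$H(\xi)=2\mu(s_1s_2+s_1s_3+s_2s_3)-\lambda(s_1^2+s_2^2+s_3^2).$$

The choices $s=(1,1,1)$ and $s=(1,-1,0)$ give the two bounds. □

The next two lemmas need no symmetry. Define polynomial maps of $(u,v)$ by

$$w_{-1}=u,\qquad w_0=v,\qquad w_{n+1}=B(w_{n-1},w_n).$$

Let $\nu_0=0$, $\nu_1=1$, … be the Fibonacci numbers. Then $w_n$ is homogeneous of degree $\nu_n$ in $u$ and of degree $\nu_{n+1}$ in $v$. We write $\Delta$ for the closed unit polydisc in $\mathbb C^{2N}$, and $\|\cdot\|_E$ for the supremum norm over $E$.

**Lemma 2.6.** *Let $B\colon\mathbb C^N\times\mathbb C^N\to\mathbb C^N$ be bilinear. If $w_{2N-1}\not\equiv0$, there is $C$ such that $\log\|w_n\|_\Delta\geqslant-C\varphi^n$ for all $n$.*

*Proof.* Put $\Phi(u,v)=(v,B(u,v))$, so that $\Phi^n=(w_{n-1},w_n)$. Let $V_n$ be the Zariski closure of the image of $\Phi^n$. These varieties are irreducible and decreasing, and $V_{n+1}$ is the closure of $\Phi(V_n)$. Their dimension drops strictly until the sequence becomes constant. Hence $V_n=V_k$ for all $n\geqslant k:=2N$.

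By hypothesis $V_k\ne\{0\}$. So no $w_n$ vanishes identically, since that would give $V_{n+1}=\{0\}$.

By Chevalley's theorem, the image of $\Phi^{k+1}$ contains a nonempty Zariski open subset of $V_k$. The preimage of this subset under $\Phi^k$ is nonempty and open. It is covered by the closed sets $(\Phi^k)^{-1}(\Phi^{k+1}(j\Delta))$, $j=1,2,\dots$ By Baire's theorem, there are a polydisc $U$ and an integer $j$ with $\Phi^k(U)\subseteq\Phi^{k+1}(j\Delta)$. Applying $w_{n-k}$ gives

$$\|w_n\|_U\leqslant j^{\nu_{n+3}}\|w_{n+1}\|_\Delta\qquad(n\geqslant k).$$

Bernstein's growth inequality states that $\|p\|_\Delta\leqslant C_U^{\deg p}\|p\|_U$ for all polynomials $p$. Hence $\log\|w_{n+1}\|_\Delta\geqslant\log\|w_n\|_\Delta-C'\varphi^n$, and summation gives the claim. □

**Lemma 2.7.** *Assume $(\mathcal H_3)$ and $\det B(v,\cdot)\ne0$ for some $v$. Then preimages of null sets under the secant map $S\colon(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$ are null.*

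*Proof.* Write $S(x,y)=(y,s(x,y))$. Its Jacobian is $\pm\det\partial_xs$. After multiplication by $(\det\delta F)^{2N}$, this function is analytic on the connected set $\mathcal D^2$. It is not identically zero, because (2.3) gives

$$\partial_xs(x^\star,x^\star+tv)=tB(\cdot,v)+O(t^2).$$

So $S$ is a local diffeomorphism outside a null set. □

**Definition 2.8.** Under $(\mathcal H_2)$ with $\mathcal X=\mathbb R^N$, we call $B$ *regular* if

- $(\mathcal R_1)$ $\det B(v,\cdot)\ne0$ for some $v$;
- $(\mathcal R_2)$ (2.8) has no solution with $\lambda>0$, orthonormal $p_1,p_2$ and a unit vector $p_3$.

**Remark 2.9.** The symmetric tensors $T$ for which $B$ is not regular form a semialgebraic set of positive codimension. Indeed, $(\mathcal R_1)$ fails on an algebraic set that does not contain the cubic $\sum x_i^3$. For $(\mathcal R_2)$ there are two cases.

If $p_3\in\operatorname{span}(p_1,p_2)$, the data $(p_1,p_2,p_3,\lambda)$ depend on $2N-1$ parameters. In a basis starting with $p_1,p_2$, equations (2.8) prescribe the $2N$ entries $T_{11j}$, $T_{22j}$.

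Otherwise the data depend on $3N-3$ parameters. In a basis starting with $p_1,p_2,p_3$, the equations prescribe the $3N-1$ distinct entries $T_{11j}$, $T_{22j}$, $T_{13j}$. In both cases there are more independent conditions than parameters.

We can now state the main results.

**Theorem 2.10.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$. For every starting pair in $\mathcal A$, exactly one of the following holds in the energy norm.*

(i) *No error vanishes, $\lambda_n\to\lambda>0$, and*

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|^\varphi}=\lambda^{1/\varphi}.$$

*Moreover, (1.4) holds for a solution of (1.3), and*

$$\|x_{n+1}-x^\star\|\sim\frac{\|x_{n+1}-x_n\|^2}{\|x_{n-1}-x_{n-2}\|}.\tag{2.9}$$

(ii) *There are $C>0$ and $q\in(0,1)$ with $\|e_n\|\leqslant Cq^{2^n}$ for all $n$.*

*Case (i) occurs if and only if $r_k\leqslant R$ and $\lambda_k>5Lr_k$ for some $k$.*

*Proof.* If an error vanishes, the iteration terminates at $x^\star$ and (ii) holds. Otherwise $\lambda$ exists by Lemma 2.3.

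If $\lambda>0$, apply Lemma 2.1. Its part (c) excludes (ii). It also gives (2.9), since $\|x_{n+1}-x_n\|\sim\|e_n\|$ and $2\varphi^2-1=\varphi^3$.

If $\lambda=0$, then (2.4) forces $\lambda_k\leqslant5Lr_k=5L\|e_{k-1}\|$ for all large $k$. Thus $y_k=\sqrt{5L}\,\|e_k\|$ satisfies $y_{k+1}\leqslant y_ky_{k-1}^2$. Choose $q<1$ such that $y_k\leqslant q^{2^k}$ at two consecutive large indices. Induction then gives (ii).

The last assertion follows from (2.4) and $r_k\to0$. □

In particular, no R-order strictly between $\varphi$ and $2$ occurs at such a minimizer. Estimate (2.9) involves no Lipschitz constant.

**Theorem 2.11.** *Assume $(\mathcal H_1)$ and $(\mathcal H_3)$. There is a neighbourhood $\Omega\subseteq\mathcal A$ of $(x^\star,x^\star)$ with the following properties.*

(a) *If $w_{2N-1}\not\equiv0$, then for almost every pair in $\Omega$ the sequence $\|e_n\|^{1/\varphi^n}$ has a limit in $(0,1)$. In particular, $\log\|e_{n+1}\|/\log\|e_n\|\to\varphi$.*

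(b) *If $w_{2N-1}\equiv0$, then for every pair in $\Omega$ the R-order is at least $\omega=(\varphi^{2N}+\varphi^{-1})^{1/(2N)}>\varphi$.*

*Proof.* Both claims are independent of the norm. Extend $G$ holomorphically and apply Lemma 2.2 in $\mathbb C^N$ with the maximum norm. Each $e_n$ is then holomorphic in $(e_{-1},e_0)$ on the open polydisc of radius $R$. Let $\Omega$ correspond to the real points of this polydisc. Induction with (2.1) and (2.2) gives

$$\|e_k-w_k(e_{-1},e_0)\|\leqslant C_kr_0\|e_{-1}\|^{\nu_k}\|e_0\|^{\nu_{k+1}}.\tag{2.10}$$

Put $Y_n=-\log(2b\|e_n\|)\in[\log2,\infty]$ and $Z_n=Y_n+Y_{n-1}/\varphi$. By (2.1), for $n\geqslant1$,

$$Y_{n+1}\geqslant Y_n+Y_{n-1},\qquad Z_{n+1}\geqslant\varphi Z_n,\qquad Z_n\leqslant\varphi Y_n.\tag{2.11}$$

(a) By (2.10), $w_n$ is the homogeneous Taylor term of $e_n$ of degree $\nu_{n+2}$. On $E=(R/2)\Delta$, Cauchy's estimate gives $\|e_n\|_E\geqslant\|w_n\|_E$.

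The functions $g_n=-\varphi^{-n}Z_n$ are plurisubharmonic and decrease to a function $g<0$. Lemma 2.6 and (2.11) give $\max_Eg_n\geqslant-C$, with $C$ independent of $n$. The nested compact sets $E\cap\{g_n\geqslant-C\}$ therefore have a common point. Hence $g$ is plurisubharmonic and not identically $-\infty$ (see [7]).

Such a function is finite at almost every real point of the polydisc. In one variable this holds because polar sets have zero length. In general, suppose that $g=-\infty$ on a real set of positive measure. By Fubini's theorem, $g(x',\cdot)\equiv-\infty$ for a real set of $x'$ of positive measure. Induction on the number of variables then gives $g\equiv-\infty$, a contradiction.

Where $g$ is finite, $l_n=\varphi^{-n}Y_n$ satisfies $l_n+\varphi^{-2}l_{n-1}\to-g$. So $l_n\to-g/(1+\varphi^{-2})\in(0,\infty)$, which proves (a).

(b) We may assume that no error vanishes. Put $k=2N-1$ and apply (2.10) to the sequence restarted at index $n\geqslant2$:

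$$Y_{n+k}\geqslant\nu_kY_{n-1}+\nu_{k+1}Y_n+Y_{n-1}-C.$$

By (2.11), also $Y_{n+k-1}\geqslant\nu_{k-1}Y_{n-1}+\nu_kY_n$. Using $\nu_{j+1}+\nu_j/\varphi=\varphi^j$, we obtain

$$Z_{n+k}\geqslant\varphi^kZ_n+Y_{n-1}-C\geqslant\omega^{2N}Z_{n-1}-C.$$

Since $Z_n\to\infty$, it follows that $\varphi Y_n\geqslant Z_n\geqslant c\,\omega^n$ for some $c>0$. □

For $N=1$, the condition in (a) is the classical one, $F''(x^\star)\ne0$.

Under $(\mathcal H_2)$, let

$$P(h)=\tfrac12\|h\|^2+\tfrac13T(h,h,h)$$

be the cubic Taylor polynomial of $f(x^\star+h)-f(x^\star)$. Its Hessian is taken with respect to the energy inner product.

**Theorem 2.12.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and let $B$ be regular. For almost every pair in $\mathcal A$ there is a critical point $h\ne0$ of $P$ such that:*

(a) *the distance from $e_n/\|e_n\|$ to $\{h/\|h\|,-h/\|h\|\}$ tends to zero;*

(b) *$P''(h)h=-h$, and the remaining eigenvalues of $P''(h)$ lie in $[0,3]$;*

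(c) *for every norm $\|\cdot\|_*$ on $\mathbb R^N$,*

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|_*}{\|e_n\|_*^{\varphi}}=\|h\|_*^{-1/\varphi}.$$

*Proof.* Every sequence converging to $x^\star$ enters $\Omega$. By Lemma 2.7, it suffices to treat pairs in $\Omega$.

By $(\mathcal R_1)$, the Jacobian of the map $\Phi$ in Lemma 2.6 is not identically zero. So all its iterates have dense image, and $w_{2N-1}\not\equiv0$. Theorem 2.11 now excludes case (ii) of Theorem 2.10 almost everywhere. Thus $\lambda>0$, and Lemma 2.4 provides a limit triple. We show that its form $H$ is nonpositive for almost every pair.

Write two consecutive errors as $\rho u$ and $\rho'v$ with unit vectors $u,v$. By (2.3), the secant map becomes

$$\widehat S(\rho,\rho',u,v)=\big(\rho',\ \rho\rho'\|W\|,\ v,\ W/\|W\|\big),\qquad W=\mathcal B[\rho u,\rho'v](u,v).\tag{2.12}$$

This formula is smooth for small $\rho,\rho'$ of either sign, wherever $W\ne0$. On $\rho=\rho'=0$ it reduces to $\Psi$.

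Suppose that $H$ takes a positive value. By Lemma 2.5(a), $(0,0,a_2,a_3)$ is a fixed point of $\widehat S^3$ with an eigenvalue outside the closed unit disc. In a chart, split the space as $E_1\oplus E_2$, where $E_2\ne\{0\}$ corresponds to all such eigenvalues. For suitable norms and $1<\beta_1<\beta_2$, the derivative stretches $E_1$ by at most $\beta_1$ and $E_2$ by at least $\beta_2$.

A small compact convex neighbourhood $U$ then has the following property. If the difference $(\zeta_1,\zeta_2)$ of two points of $U$ satisfies $\|\zeta_1\|\leqslant\|\zeta_2\|$, so does the difference of their images, and $\|\zeta_2\|$ grows by a factor of at least $(\beta_1+\beta_2)/2$. Hence the closed set of points whose $\widehat S^3$-orbits stay in $U$ meets each translate of $E_2$ at most once. By Fubini's theorem it is null.

The interiors of countably many such neighbourhoods cover all these fixed points. An orbit converging to one of them enters one of the corresponding null sets. By Lemma 2.7, this happens only for a null set of starting pairs.

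For the remaining pairs, $(\mathcal R_2)$ and Lemma 2.5(b), (c) give $a_j=\pm a$ with $B(a,a)=\lambda a$. Put $h=-a/\lambda$. Then

$$\nabla P(h)=h+B(h,h)=0,\qquad P''(h)=I-2\lambda^{-1}B(a,\cdot),$$

which proves (a) and (b). Finally, $\|e_n\|_*\sim\|a\|_*\|e_n\|$, so

$$\frac{\|e_{n+1}\|_*}{\|e_n\|_*\|e_{n-1}\|_*}\to\frac{\lambda}{\|a\|_*}=\frac1{\|h\|_*}.$$

Lemma 2.1 gives (c). □

Without $(\mathcal H_2)$, the answer to our question can be negative.

**Theorem 2.13.** *Assume $(\mathcal H_1)$ and $(\mathcal H_3)$ with $N=2$. Suppose that, for some real-linear identification of $\mathbb R^2$ with $\mathbb C$,*

$$B(u,v)=\Lambda(uv),$$

*where $\Lambda$ is real-linear, $\det\Lambda>0$, and the Euclidean condition number $\kappa$ of $\Lambda$ lies in $(1,2)$. Then, for almost every pair in $\mathcal A$, both (1.4) and (1.5) fail in every norm.*

*Proof.* By Lemma 2.7, it suffices to treat pairs near $(x^\star,x^\star)$. Take the modulus as the norm, and write $e_n=\rho_n\exp(\mathrm i\theta_n)$ and $\Theta_n=(\theta_{n-1},\theta_n)$. Then $\Psi$ is the torus diffeomorphism

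$$\Psi(\theta,\theta')=(\theta',m(\theta+\theta')),\qquad m(t)=\arg\Lambda\exp(\mathrm it).$$

Here $m'(t)=\det\Lambda/|\Lambda\exp(\mathrm it)|^2$ lies in $[\alpha,1/\alpha]$, where $\alpha=1/\kappa\in(1/2,1)$.

*The model map.* The derivative $(\xi,\eta)\mapsto(\eta,m'\cdot(\xi+\eta))$ preserves the cone $\xi\eta\geqslant0$. On this cone it multiplies $|\xi|/2+|\eta|$ by at least $\alpha+1/2>1$. Its inverse $(\xi,\eta)\mapsto(\eta/m'-\xi,\xi)$ preserves the cone $\xi\eta\leqslant0$, and there it multiplies $|\xi|+\alpha|\eta|/2$ by at least $1+\alpha/2$. After two steps both inclusions are strict. So $\Psi$ is Anosov by the cone criterion.

Anosov diffeomorphisms of tori are transitive [10]. For a transitive $C^2$ Anosov diffeomorphism, Lebesgue almost every forward orbit equidistributes for a measure of full support [3, Chapter 4]. Thus almost every $\Psi$-orbit accumulates at every point of the torus.

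*The true iteration.* Since $B(u,v)\ne0$ for unit $u,v$, the map (2.12) is smooth for all directions and all small radii. Fix $\rho_{-1},\rho_0\in(0,r]$ and regard $\rho_n,\Theta_n$ as functions of $\Theta_0$. Below, $A$ is a constant independent of $n$ and of small $r$, which may be enlarged finitely many times.

Put $\epsilon_n=r_{\max\{n-2,0\}}$. By (2.1),

$$\epsilon_n\leqslant r(2br)^{\max\{n-3,0\}}.$$

By the chain rule, the derivatives of $\rho_n$ and $\Theta_n$ are bounded by $A^{n+1}$. Differentiating $\rho_{n+1}=\rho_n\rho_{n-1}|W|$ improves this to $\|\rho_{n-1}\|_{C^1}+\|\rho_n\|_{C^1}\leqslant A^{n+1}\epsilon_n$. The angular part of (2.12) equals $\Psi$ at zero radii, so

$$\|\Theta_{n+1}-\Psi\circ\Theta_n\|_{C^1}\leqslant A^{n+1}\epsilon_n.$$

The first two derivatives of $\Psi^{-n}$ grow at most exponentially. Hence $\Pi_n=\Psi^{-n}\circ\Theta_n$ satisfies $\|\Pi_{n+1}-\Pi_n\|_{C^1}\leqslant A^{n+1}\epsilon_n$. For small $r$, the maps $\Pi_n$ converge in $C^1$ to a map $\Pi$ within $O(r)$ of the identity. Thus $\Pi$ is a local diffeomorphism, and

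$$\operatorname{dist}\big(\Theta_n,\Psi^n(\Pi(\Theta_0))\big)\leqslant A^n\sum_{k\geqslant n}A^{k+1}\epsilon_k\to0.$$

By Fubini's theorem, $\{\Theta_n\}$ accumulates everywhere for almost all nearby starting pairs.

*Failure of the limit.* For such a pair, suppose that (1.4) or (1.5) holds in a norm $\|\cdot\|_*$. By Lemma 2.1 and (2.2), there is $c>0$ with

$$\|\Lambda(uv)\|_*=c\|u\|_*\|v\|_*\qquad\text{for all }u,v.$$

Rescale the norm so that $\|1\|_*=1$. Taking $v=1$ gives $\|\Lambda u\|_*=c\|u\|_*$, so the norm is multiplicative. It must equal $1$ on the unit circle, since it is bounded above and below there. Hence it is the modulus, and $\Lambda$ is a similarity. This contradicts $\kappa>1$. □

**Remark 2.14.** (a) The hypothesis on $B$ in Theorem 2.13 is open. The form $\Lambda(uv)$ means that $B$ annihilates the tensor $1\otimes1+\mathrm i\otimes\mathrm i$. Since $B$ maps the three-dimensional space of symmetric tensors onto $\mathbb R^2$, every nearby $B$ annihilates a nearby positive definite tensor. That tensor is $a\otimes a+a'\otimes a'$ with $(a,a')$ near $(1,\mathrm i)$, which gives the required identification.

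(b) Lemma 2.3 uses the two-step structure of (1.2). For Newton's method the directions follow $u\mapsto B(u,u)/\|B(u,u)\|$. This is the symmetric higher-order power method, which need not be monotone or convergent; compare [8].

## 3. Numerical examples

**Example 3.1.** Consider the problem of [1, Example 3.4],

$$-x''=\psi(x),\qquad x(0)=0,\quad x(1)=1,\qquad\psi(x)=x^3+\gamma x^2,$$

with $0\leqslant\gamma\leqslant1$. The functions $s$ and $2s-s^2$ are a lower and an upper solution, so there is a solution with $s\leqslant x^\star(s)\leqslant1$. On $s+H_0^1(0,1)$ take

$$f(x)=\int_0^1\Big(\tfrac12x'^2-\tfrac14x^4-\tfrac\gamma3x^3\Big)\,\mathrm ds.$$

The integral operator in [1] is $F=f'$ followed by the Green operator, so it has the same secant iterates. Condition $(\mathcal H_2)$ holds because $f''(x^\star)(v,v)\geqslant(1-5/\pi^2)\int v'^2$.

Start from $x_{-1}(s)=x_0(s)=s$. In terms of pointwise divided differences, $\delta F(x,y)=-\mathrm d^2/\mathrm ds^2-\psi[x,y]$. For $0\leqslant x,y\leqslant1$, the Neumann series shows that its inverse is positive and dominates the Green operator. With $\psi[x,y,z]=x+y+z+\gamma$ we have

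$$F(x_{n+1})=-\psi[x_{n-1},x_n,x_{n+1}](x_{n+1}-x_n)(x_{n+1}-x_{n-1}),$$

$$\delta F(x_{n-1},x_n)e_{n+1}=-\psi[x_{n-1},x_n,x^\star]\,e_{n-1}e_n.\tag{3.1}$$

Induction gives $F(x_n)\leqslant0$ and $x_n\leqslant x_{n+1}\leqslant x^\star$. The iterates therefore converge in $L^2$, and by the iteration equation also in $H^1$, to a solution $\bar x$. It equals $x^\star$ because $\delta F(\bar x,x^\star)$ is invertible.

Each $-e_n$ is concave, so $-e_n(s)\geqslant s(1-s)\|e_n\|_\infty$. Then (3.1) gives $\|e_{n+1}\|_\infty\geqslant c\|e_n\|_\infty\|e_{n-1}\|_\infty$ with $c>0$, which excludes R-quadratic convergence. By Theorem 2.10, relations (1.4), (1.5) and (2.9) hold in the energy norm.

**Example 3.2.** Let $x^\star=0$ and $F=\nabla f_\pm$, where

$$f_\pm(x,y)=\tfrac12(x^2\pm y^2)+\tfrac13x^3-\beta xy^2,\qquad\beta>0.$$

(a) For $f_+$ the energy norm is Euclidean, and $B(u,u)=(x^2-\beta y^2,-2\beta xy)$ for $u=(x,y)$. We have $\det B((1,0),\cdot)=-\beta$, and $B(p_1,p_1)+B(p_2,p_2)=(1-\beta,0)$ for every orthonormal pair. So $B$ is regular when $\beta\ne1$.

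For $\beta=3/2$ the nonzero critical points are as follows.

| $h$ | $\Vert h\Vert^2$ | eigenvalues of $P''(h)$ |
|---|---|---|
| $(-1,0)$ | $1$ | $-1,\ 4$ |
| $(1/3,\pm\sqrt{8/27})$ | $11/27$ | $-1,\ 8/3$ |

Theorem 2.12(b) excludes the first row. Hence, for almost every pair in $\mathcal A$,

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|^\varphi}=\Big(\frac{27}{11}\Big)^{1/(2\varphi)}\approx1.32.$$

(b) For $f_-$ with $\beta=3/2$, the coordinate $z=x+\mathrm i\sqrt\beta\,y$ gives $B(z,z)=\operatorname{Re}z^2+\frac32\mathrm i\operatorname{Im}z^2$. Theorem 2.13 applies with $\kappa=3/2$. After this one change of sign, almost no sequence converging to $0$ has an asymptotic error constant in any norm. So coercivity cannot be dropped from $(\mathcal H_2)$.

(c) For $f_+$ with $\beta=1$ we have $B(u,v)=\overline{uv}$. Hence $\lambda=1$ and $\theta_{n+1}=-\theta_n-\theta_{n-1}+O(r_n)$, so $\theta_{n+2}=\theta_{n-1}+O(r_n)$. Start close to $0$ with angles near $\pi/4$ and $-\pi/4$. The three limiting angles are then near $\pi/4$, $-\pi/4$ and $0$.

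In the maximum norm, the quotient $\|e_{n+1}\|_\infty/(\|e_n\|_\infty\|e_{n-1}\|_\infty)$ therefore has limit points near both $1$ and $2$, for an open set of starting pairs. Thus Theorem 2.10 does not hold in an arbitrary norm, and $(\mathcal R_2)$ cannot be dropped from Theorem 2.12.

## Conclusion

Whether the recurrence (1.3) can reproduce the errors of (1.2) asymptotically depends on the structure of the equation. At a nondegenerate minimizer in Hilbert space it can, in the energy norm, unless the convergence is R-quadratic. At a generic analytic minimizer in $\mathbb R^N$ it can in every norm, for almost all convergent sequences. For an open class of analytic planar systems, which includes saddle points of potentials, no choice of $K$, $K_0$ or norm achieves this for almost any convergent sequence. In the positive results the constants of (1.3) are fitted to the sequence, and they need not be Lipschitz constants of $\delta F$.
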